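# Mixed-Precision Sampling Bias from Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating a log-density in low precision changes the distribution that a Metropolis–Hastings sampler targets. Solinas, Valenti, Bou-Rabee and Wiersema bounded this bias by comparing the exact and perturbed transition kernels entry by entry. In this work, we prove their main theorem without the perturbed kernel. Detailed balance gives an exact formula for one step of the unperturbed chain started from the perturbed target, and the bound follows in two lines. The same argument covers any noise distribution and any symmetric proposal, and it halves the original bound for centered Gaussian noise. Separately, we show that the contraction hypothesis can be replaced by a spectral gap.

## I. Introduction

Markov chain Monte Carlo is a major cost in the optimization of neural quantum states, and reduced-precision arithmetic makes it cheaper. The price is an error in the log-density, which biases the samples. Solinas *et al.* [1] quantified this effect for Metropolis–Hastings (MH) sampling. Their main result, Theorem III.3 of Ref. [1], bounds the bias in total variation (TV) in terms of the contraction rate of the exact chain and the mean and variance of a Gaussian error increment.

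Their proof first reduces the bias to a difference of two transition kernels. It then estimates that difference row by row, treats the diagonal separately, and compares the two acceptance probabilities by a case analysis. A Gaussian integral finishes the argument.

Here we show that the kernel comparison is unnecessary. The perturbed target is an explicit reweighting of the exact one, so one can compute directly how far the exact chain moves it.

### A. Our Contribution

1. We prove Theorem III.3 of Ref. [1] from one detailed-balance identity. No perturbed kernel, perturbed acceptance probability or case analysis appears.
2. The same proof gives a stronger, one-sided bound that requires neither Gaussian noise nor single-bit-flip proposals.
3. As a supplement, not needed for the main proof, we obtain the bound with the spectral gap in place of the contraction constant. This version is attained at every system size.

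### B. Previous Work

Bounding a change in the stationary distribution by a change in the kernel times a mixing constant is classical [2, 3]. This strategy has been applied to approximate MH algorithms [4] and is surveyed in Ref. [5], which also points out the value of analyzing the perturbed stationary distribution directly when a formula for it is available. The proof in Ref. [1], the only earlier proof of its theorem that we know, follows the kernel strategy. Reweighted Gibbs measures are treated directly, through entropy factorization, in Ref. [6].

The idea closest to ours appears in Jayakumar *et al.* [7], who observe in a study of metastability that a distribution which nearly satisfies detailed balance is nearly stationary. Our first step is an instance of this principle, with the violation of detailed balance computed from the rounding error.

Our other two steps are standard and have counterparts in Ref. [1]. They are the residual estimate for the fixed point of a contraction and the completion of a square in a Gaussian density. The supplement uses the level-set technique familiar from Cheeger inequalities [8, 9]. What we add is the observation that detailed balance replaces the whole kernel comparison and improves its outcome.

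## II. Metropolis–Hastings Sampling

Let $\pi$ be a positive probability distribution on a finite set $\mathcal X$, and let $q(y\mid x)=q(x\mid y)$ be a symmetric proposal. In Ref. [1], $\mathcal X=\{0,1\}^N$ and $q$ flips one random bit. The MH kernel is

$$
P(x,y)=q(y\mid x)\min\{1,\pi(y)/\pi(x)\},\qquad y\neq x,
$$

with $P(x,x)$ chosen so that each row sums to one. We need only two of its properties:

$$
\pi(y)P(y,x)=\pi(x)P(x,y),\qquad P(x,y)\le q(y\mid x)\ \text{ for } y\ne x. \tag{1}
$$

The first is detailed balance. It holds because, for $y\neq x$, both sides equal $q(y\mid x)\min\{\pi(x),\pi(y)\}$. Summing it over $y$ gives $\pi P=\pi$.

Write $u_+=\max\{u,0\}$. The TV distance between probability distributions $\nu$ and $\nu'$ is

$$
\|\nu-\nu'\|_{\mathrm{TV}}=\frac12\sum_x|\nu(x)-\nu'(x)|=\sum_x\bigl(\nu(x)-\nu'(x)\bigr)_+. \tag{2}
$$

We call $P$ a strict contraction with constant $r\in(0,1)$ if, for all such $\nu$ and $\nu'$,

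$$
\|\nu P-\nu'P\|_{\mathrm{TV}}\le r\,\|\nu-\nu'\|_{\mathrm{TV}}. \tag{3}
$$

## III. Sampling Bias in Mixed Precision

Following Ref. [1], let $\delta:\mathcal X\to\mathbb R$ be the error in the log-density. The low-precision sampler targets

$$
\tilde\pi(x)=\frac{\pi(x)e^{\delta(x)}}{\mathcal Z},\qquad \mathcal Z=\sum_x\pi(x)e^{\delta(x)}. \tag{4}
$$

Set $\varepsilon(x,y)=\delta(y)-\delta(x)$. Without arguments, $\varepsilon$ denotes the random variable $\varepsilon(X,Y)$, where $X\sim\tilde\pi$ and $Y\sim q(\cdot\mid X)$. Complete proofs of the two theorems below are in Appendix A.

### A. The Bound Under Contraction

**Theorem III.1.** *If $P$ satisfies Eq. (3), then*

$$
\|\tilde\pi-\pi\|_{\mathrm{TV}}\le\frac{\mathbb E[(1-e^{\varepsilon})_+]}{1-r}\le\frac{1-\mathbb E[e^{-|\varepsilon|}]}{1-r}. \tag{5}
$$

*In particular, if $\varepsilon\sim\mathcal N(\mu,2\sigma^2)$ with $\sigma>0$, then*

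$$
\|\tilde\pi-\pi\|_{\mathrm{TV}}\le\frac1{1-r}\left(1-\frac{e^{\sigma^2}}2\left[e^{-\mu}\operatorname{erfc}\Bigl(\sigma-\frac{\mu}{2\sigma}\Bigr)+e^{\mu}\operatorname{erfc}\Bigl(\sigma+\frac{\mu}{2\sigma}\Bigr)\right]\right). \tag{6}
$$

For single-bit flips, Eq. (6) is Theorem III.3 of Ref. [1]. The outer inequality in Eq. (5) is the general bias bound obtained there by combining two auxiliary theorems, neither of which we use.

The idea of the proof is that one exact step multiplies $\tilde\pi(x)$ by the average of $e^{\varepsilon(x,y)}$ over $y\sim P(x,\cdot)$. Small increments therefore leave $\tilde\pi$ almost fixed, and an almost fixed point of a contraction is close to the true one. Since only Eq. (1) enters, the proof also covers asymmetric proposals with the Hastings correction.

If $\varepsilon$ is symmetric about zero, the first bound in Eq. (5) is exactly half of the second. For $\mu=0$ it equals

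$$
\frac{1-e^{\sigma^2}\operatorname{erfc}(\sigma)}{2(1-r)}=\frac{\sigma/\sqrt{\pi}+O(\sigma^2)}{1-r}.
$$

Both bounds are thus of first order in $\sigma$, rather than of second order as stated after Eq. (14) of Ref. [1].

The Gaussian hypothesis is an idealization, because for fixed $\delta$ the variable $\varepsilon$ takes finitely many values. Our proof does not exploit this, and Eq. (5) makes the idealization precise in two ways:

- **Approximately Gaussian noise.** The function $e^{-|t|}$ is 1-Lipschitz. Hence Eq. (6) holds for every $\delta$ after adding $W/(1-r)$ to its right side, where $W$ is the 1-Wasserstein distance from the law of $\varepsilon$ to $\mathcal N(\mu,2\sigma^2)$.
- **Random noise.** If $\delta$ is random and $\varepsilon$ is Gaussian under the joint law of $(\delta,X,Y)$, averaging Eq. (5) gives Eq. (6) for the expected TV distance.

### B. The Bound Under a Spectral Gap

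The contraction hypothesis is also restrictive. For single-bit flips with $N\ge3$, the one-step distributions from a configuration and from its complement have disjoint supports, so Eq. (3) fails for every $r<1$. The following supplement removes the hypothesis. Let $\gamma=1-\lambda_2$, where $\lambda_2$ is the second largest eigenvalue of $P$. This gap is positive whenever $P$ is irreducible, which includes uniform single-bit flips for every $N$.

**Theorem III.2.** *If $\gamma>0$, then*

$$
\|\tilde\pi-\pi\|_{\mathrm{TV}}\le\frac{\mathbb E[(1-e^{\varepsilon})_+]}{\gamma}. \tag{7}
$$

*Moreover, Eq. (3) implies $\gamma\ge1-r$.*

The proof applies the variational characterization of $\gamma$ to the level sets of $\tilde\pi/\pi$.

## IV. An Exactly Solvable Example

Let $\pi$ be uniform on $\{0,1\}^N$, with uniform single-bit-flip proposals. Every move is accepted, so $P$ is the simple random walk on the hypercube. Its eigenvalues are $1-2k/N$ for $0\le k\le N$, and hence $\gamma=2/N$.

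Take $\delta(x)=a(-1)^{x_1}$ with $a>0$. Under $\tilde\pi$, the first bit is $0$ with probability $e^a/(2\cosh a)$, and the other bits remain independent and uniform. The increment is negative only when the first bit flips from $0$ to $1$, in which case it equals $-2a$. Therefore

$$
\|\tilde\pi-\pi\|_{\mathrm{TV}}=\frac{\tanh a}{2},\qquad
\mathbb E[(1-e^{\varepsilon})_+]=\frac{e^a}{2\cosh a}\cdot\frac{1-e^{-2a}}{N}=\frac{\tanh a}{N}.
$$

Equation (7) is an equality for all $N$ and $a$. In particular, the bias itself can be of first order in the error.

## V. Conclusion

The bias bound of Ref. [1] follows from detailed balance of the exact chain, with no analysis of the low-precision dynamics. This shortens the proof and sharpens the bound. The argument relies on the error being a fixed function of the configuration, as in the model of Ref. [1]. Errors that are redrawn at each evaluation need not produce a target of the form in Eq. (4) and are not covered.

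## References

[1] M. Solinas, A. Valenti, N. Bou-Rabee, and R. Wiersema, *Neural quantum states in mixed precision*, arXiv:2601.20782 (2026).

[2] E. Seneta, *Perturbation of the stationary distribution measured by ergodicity coefficients*, Adv. Appl. Probab. **20**, 228 (1988).

[3] A. Yu. Mitrophanov, *Sensitivity and convergence of uniformly ergodic Markov chains*, J. Appl. Probab. **42**, 1003 (2005).

[4] D. Rudolf and N. Schweizer, *Perturbation theory for Markov chains via Wasserstein distance*, Bernoulli **24**, 2610 (2018).

[5] D. Rudolf, A. Smith, and M. Quiroz, *Perturbations of Markov chains*, arXiv:2404.10251 (2024).

[6] N. Lin, A. Smith, and Y. Q. Zhao, *Second-order perturbation bounds for Gibbs samplers under strong spatial mixing*, arXiv:2609.13495 (2026).

[7] A. Jayakumar, A. Y. Lokhov, S. Misra, and M. Vuffray, *Discrete distributions are learnable from metastable samples*, arXiv:2410.13800 (2024).

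[8] G. F. Lawler and A. D. Sokal, *Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality*, Trans. Amer. Math. Soc. **309**, 557 (1988).

[9] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. (American Mathematical Society, 2017), Chap. 13.

## Appendix A: Proofs

**Theorem III.1 (restated).** *If $P$ is a strict contraction with constant $r$, then*

$$
(1-r)\|\tilde\pi-\pi\|_{\mathrm{TV}}\le\mathbb E[(1-e^{\varepsilon})_+]\le1-\mathbb E[e^{-|\varepsilon|}].
$$

*If also $\varepsilon\sim\mathcal N(\mu,2\sigma^2)$, then Eq. (6) holds.*

*Proof.* **Step 1: Detailed balance.** Multiplying the identity in Eq. (1) by $e^{\delta(y)}/\mathcal Z$ gives $\tilde\pi(y)P(y,x)=\tilde\pi(x)P(x,y)e^{\varepsilon(x,y)}$. Sum over $y$ and subtract from $\tilde\pi(x)$:

$$
\tilde\pi(x)-(\tilde\pi P)(x)
=\tilde\pi(x)\sum_yP(x,y)\bigl(1-e^{\varepsilon(x,y)}\bigr)
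\le\tilde\pi(x)\sum_yq(y\mid x)\bigl(1-e^{\varepsilon(x,y)}\bigr)_+. \tag{A1}
$$

The inequality holds term by term, since $\varepsilon(x,x)=0$ and $0\le P(x,y)\le q(y\mid x)$ for $y\ne x$.

**Step 2: Contraction.** The right side of Eq. (A1) is nonnegative, so it bounds the positive part of the left side. Its sum over $x$ is $\mathbb E[(1-e^{\varepsilon})_+]$. Using $\pi=\pi P$ and Eqs. (2) and (3),

$$
\|\tilde\pi-\pi\|_{\mathrm{TV}}
\le\|\tilde\pi-\tilde\pi P\|_{\mathrm{TV}}+\|\tilde\pi P-\pi P\|_{\mathrm{TV}}
\le\mathbb E[(1-e^{\varepsilon})_+]+r\|\tilde\pi-\pi\|_{\mathrm{TV}}.
$$

Since $(1-e^t)_+=(1-e^{-|t|})\mathbf 1_{\{t<0\}}\le1-e^{-|t|}$, this proves Eq. (5).

**Step 3: The Gaussian value.** Let $g_m$ be the density of $\mathcal N(m,2\sigma^2)$, which gives mass $\frac12\operatorname{erfc}\bigl(\frac m{2\sigma}\bigr)$ to $(-\infty,0)$. Comparing exponents shows that $e^tg_\mu(t)=e^{\sigma^2+\mu}g_{\mu+2\sigma^2}(t)$, so

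$$
\mathbb E\bigl[e^{-|\varepsilon|}\mathbf 1_{\{\varepsilon<0\}}\bigr]=\frac{e^{\sigma^2+\mu}}2\operatorname{erfc}\Bigl(\sigma+\frac\mu{2\sigma}\Bigr).
$$

The contribution of $\{\varepsilon>0\}$ is the same with $-\mu$ in place of $\mu$. Inserting their sum into Eq. (5) gives Eq. (6). $\square$

**Theorem III.2 (restated).** *If $\gamma>0$, then $\gamma\|\tilde\pi-\pi\|_{\mathrm{TV}}\le\mathbb E[(1-e^{\varepsilon})_+]$. Moreover, Eq. (3) implies $\gamma\ge1-r$.*

*Proof.* The variational characterization of the gap of a reversible kernel [9] states that, for every $f:\mathcal X\to\mathbb R$,

$$
\gamma\operatorname{Var}_\pi(f)\le\frac12\sum_{x,y}\pi(x)P(x,y)\bigl(f(x)-f(y)\bigr)^2.
$$

For the indicator of a set $A$, detailed balance turns this into

$$
\gamma\sum_{x\in A,\,y\notin A}\pi(x)\pi(y)\le\sum_{x\in A,\,y\notin A}\pi(x)P(x,y).
$$

Let $h=\tilde\pi/\pi$, take $A=\{h>t\}$, and integrate over $t>0$. A pair $(x,y)$ contributes exactly when $h(y)\le t<h(x)$, so

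$$
\gamma\sum_{x,y}\pi(x)\pi(y)\bigl(h(x)-h(y)\bigr)_+\le\sum_{x,y}\pi(x)P(x,y)\bigl(h(x)-h(y)\bigr)_+.
$$

By Jensen's inequality in $y$ and $\sum_y\pi(y)h(y)=1$, the left side is at least

$$
\gamma\sum_x\pi(x)\bigl(h(x)-1\bigr)_+=\gamma\|\tilde\pi-\pi\|_{\mathrm{TV}}.
$$

Since $h(y)=h(x)e^{\varepsilon(x,y)}$, the right side equals $\sum_{x,y}\tilde\pi(x)P(x,y)(1-e^{\varepsilon(x,y)})_+$. By Eq. (1), this is at most $\mathbb E[(1-e^{\varepsilon})_+]$, which proves Eq. (7).

Finally, by reversibility $\lambda_2$ has a real left eigenvector whose entries sum to zero. Such a vector is a multiple of a difference of two probability distributions, so Eq. (3) gives $|\lambda_2|\le r$, and hence $\gamma\ge1-r$. $\square$
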